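\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\LL{\mathcal{L}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\ve{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}

\title{Smoothness and Existence in Nonconvex Stochastic Dynamic Programming: One Random Factor versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite horizon stochastic dynamic programming (DP) in a Hilbert space, with smooth costs but with neither convexity nor compactness, and ask whether smoothness of the value function survives the arrival of a shock. We determine exactly the laws of the shock for which it always does, and call them narrow. Under narrow shocks the value function on $L^p$ is strictly differentiable along every optimal program after the initial date, and its derivative involves no expectation. Moreover, every model satisfying the twist condition has a unique optimal program from a generic initial state. For any other law smoothness can fail, and there is a stationary discounted twist model with $C^\infty$ costs that has no optimal program from any initial state. Every law on the line is narrow, while a law on the plane is narrow if and only if it is singular. Thus one Gaussian factor per period guarantees smoothness and generic existence, and two factors guarantee neither.
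\end{abstract}

\section{Introduction}

The subject of this paper is the nonconvex stochastic dynamic programming (DP) model with infinite-dimensional states studied by Mordukhovich and Sagara \cite{ms19}, following their Markov model in \cite{ms18}. They regard the value function $v_t$ as a function on an $L^p$ space of random states. A main conclusion of \cite[Theorem~4.2]{ms19} is that $v_t$ is strictly differentiable for smooth costs $\ph_t$, with
\begin{equation}\label{env}
\nabla v_t(\bar f_t)=\nabla_x\ph_t\big(\bar f_t(\cdot),\bar f_{t+1}(\cdot),\cdot\big).
\end{equation}
No expectation appears here, so \eqref{env} describes perturbations of the state made {\em after} the current shock has been observed. The existence of the optimal decision $\bar f_{t+1}$ is taken as a hypothesis.

Formula \eqref{env} cannot hold at arbitrary points: the unconstrained one-period model with the cost $\sin x\sin y$ has the value $-|\sin x|$. Its natural place is along an optimal program after the initial date. At such points the envelope theorem of Benveniste and Scheinkman \cite{bs79} is known to extend to nonconvex models, since a minimizer never settles at a concave kink; see \cite{amp91,alv98,cs20}, and \cite{cs04} for continuous time. Other envelope theorems without convexity are given in \cite{fs18,ho25}. In a stochastic model this argument applies to the {\em expected} continuation value. Differentiability then passes to the individual scenarios if there are finitely many of them, as in the reverse calculus of Clausen and Strub \cite{cs20}, or if the state space is finite-dimensional. In general the argument yields only G\^ateaux differentiability in each scenario. This leads to our question: {\em for which shocks does strict differentiability survive?}

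The question also governs existence. Existence theorems for nonconvex stochastic DP, such as that of \cite{ppr15}, rely on some form of compactness. In its absence, Ekeland and Lebourg \cite{el76} obtain solutions of a parametric problem at the points of Fr\'echet differentiability of its value. This produces the first decision from a generic initial state. The later states, however, are determined by the decision-maker and by the shocks, and they cannot be assumed generic. Nor does noise by itself lead to good points. Matou\v{s}ek and Matou\v{s}kov\'a \cite{mm99} constructed an equivalent norm on a Hilbert space that is Fr\'echet differentiable only on a Gaussian null set, and Duda \cite{du04} obtained a counterpart for nearest points.

We answer the question completely for unconstrained models in a Hilbert space whose costs depend smoothly on i.i.d.\ finite-dimensional shocks. The positive results need only independence. A single property of the law of the shock, called {\em narrowness}, is necessary and sufficient for \eqref{env} to hold along all optimal programs. It is also necessary and sufficient for every twist model to have an optimal program, either from a generic initial state or from at least one. All scalar laws are narrow, no law with a density in two or more dimensions is, and the narrow laws on the plane are precisely the singular ones. To the best of our knowledge, the existence theorem is new even for scalar Gaussian shocks, and the dependence on the dimension of the shock has not been observed before. Our counterexample uses an idea familiar from constructions such as \cite{mm99}, in which many small holes are controlled by mutually orthogonal directions. The additional difficulty here is that the decision-maker steers the state toward the holes, and for narrow shocks always succeeds.\vspace*{0.05in}

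Section~2 collects the facts on semiconcave and marginal functions that we need. In Section~3 we introduce narrow laws, identify them on the line and on the plane, and show that they carry differentiability from an expectation to its integrand. Section~4 describes the DP model and contains the main results, which are combined in Theorem~\ref{main}. Section~5 discusses the hypotheses and lists some open questions.

\section{Preliminaries from Variational Analysis}

This section has two parts, the first on convex and semiconcave functions and the second on marginal functions. Throughout it $X$ is a separable real Hilbert space identified with its dual.

\subsection{Derivatives of Convex and Semiconcave Functions}

A function $\phi\colon X\to\R$ is {\em strictly differentiable} at $\ox$ with derivative $a$ if $\phi(x')-\phi(x)-\la a,x'-x\ra=o(\|x'-x\|)$ as $x,x'\to\ox$. The same definition is used in $L^p$ spaces. We say that $\phi$ has a {\em proximal subgradient} at $\ox$ if there are $a\in X$ and $C>0$ such that
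\begin{equation}\label{prox}
\phi(\ox+h)\ge\phi(\ox)+\la a,h\ra-C\|h\|^2\quad\text{for every }h\in X.
\end{equation}
For a continuous convex function $g$ with subdifferential $\partial g$, put
$$
\Delta g(x;h):=g(x+h)+g(x-h)-2g(x)\ge0.
$$
As $\theta\downarrow0$, the quotient $\Delta g(x;\theta h)/\theta$ decreases to the maximum of $\la a-a',h\ra$ over $a,a'\in\partial g(x)$. The following facts are classical; see \cite[Chapters~1 and 2]{ph93}.

\begin{prop}[\bf differentiability of convex functions]\label{conv}
Let $g\colon X\to\R$ be convex and continuous, and let $\ox\in X$.

{\bf(i)} Fr\'echet differentiability of $g$ at $\ox$ is equivalent to each of the following: $g$ is strictly differentiable at $\ox$; $\sup_{\|h\|\le\theta}\Delta g(\ox;h)=o(\theta)$; there is $a\in X$ such that $\|a_n-a\|\to0$ whenever $x_n\to\ox$ and $a_n\in\partial g(x_n)$.

{\bf(ii)} If $\partial g(\ox)=\{a\}$, $x_n\to\ox$, and $a_n\in\partial g(x_n)$, then $a_n\to a$ weakly.

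{\bf(iii)} The points of Fr\'echet differentiability of $g$ form a dense $G_\delta$ set.
\end{prop}

A function $V\colon X\to\R$ is {\em $M$-semiconcave} if $\frac M2\|\cdot\|^2-V$ is convex. Functions with an $M$-Lipschitz gradient are $M$-semiconcave, and so are finite-valued infima, averages, and pointwise limits of $M$-semiconcave functions.

A bounded semiconcave function is Lipschitzian. Indeed, the associated convex function is locally bounded and hence subdifferentiable. So for each $x$ there is $a$ with $V(x+h)\le V(x)+\la a,h\ra+\frac M2\|h\|^2$ for all $h$, where we may take $M>0$. The choice $h=-a/M$ gives $\|a\|^2\le2M(\sup V-\inf V)$, and it remains to subdivide segments.

\subsection{Approximate Minimizers for Marginal Functions}

Assertions (ii) and (iii) below are a version of the argument of \cite{el76}. We include the short proof.

\begin{prop}[\bf marginal functions with smooth costs]\label{marg}
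Let $\ph\colon X\times X\to\R$ have an $L$-Lipschitz gradient, let $w\colon X\to\R$ be continuous, and let $V(x):=\inf_y\{\ph(x,y)+w(y)\}$ be bounded. Put $r(x,y):=\ph(x,y)+w(y)-V(x)$.

{\bf(i)} If $r(\ox,\oy)=0$, then $w$ has a proximal subgradient at $\oy$.

{\bf(ii)} Let $V$ be Fr\'echet differentiable at $\ox$. If $x_n\to\ox$ and $r(x_n,y_n)\to0$, then $\nabla_x\ph(x_n,y_n)\to\nabla V(\ox)$ in norm.

{\bf(iii)} Suppose in addition that $\|\nabla_x\ph(\ox,y)-\nabla_x\ph(\ox,y')\|\ge\kappa\|y-y'\|$ for some $\kappa>0$ and all $y,y'$. Then there is exactly one $\oy$ with $r(\ox,\oy)=0$, and every sequence $y_n$ as in {\rm(ii)} converges to $\oy$.
\end{prop}
\begin{proof}
Assertion (i) follows from $w(\oy+h)-w(\oy)\ge\ph(\ox,\oy)-\ph(\ox,\oy+h)$. To prove (ii), write $a:=\nabla V(\ox)$ and $a_n:=\nabla_x\ph(x_n,y_n)$. Fix $\theta>0$ and pick $h_n$ with $\|h_n\|=\theta$ and $\la a_n-a,h_n\ra=-\theta\|a_n-a\|$. Then
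$$
V(x_n+h_n)-V(x_n)\le r(x_n,y_n)+\la a_n,h_n\ra+L\theta^2/2.
$$
Since $V$ is bounded and semiconcave, it is Lipschitzian, and the left-hand side differs from $V(\ox+h_n)-V(\ox)$ by $O(\|x_n-\ox\|)$. Therefore $\theta\limsup_n\|a_n-a\|\le o(\theta)+L\theta^2/2$, and we let $\theta\downarrow0$.

In (iii) we also have $\nabla_x\ph(\ox,y_n)\to a$, so $y_n$ is a Cauchy sequence. Its limit $\oy$ satisfies $r(\ox,\oy)=0$ and is determined by the equation $\nabla_x\ph(\ox,\oy)=a$. Such sequences exist with $x_n=\ox$, which completes the proof.
\end{proof}

\section{Differentiability under the Expectation Sign}

We first define and study the class of laws that appears in all our results, and then prove a differentiability theorem for it. From now on $H$ is a fixed infinite-dimensional separable real Hilbert space. A {\em law} is a Borel probability measure on $\R^m$, and $B(a,r)$ is a closed ball.

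\subsection{Narrow and Wide Laws}

\begin{dfn}[\bf narrow and wide laws]\label{wide}
A law $\nu$ on $\R^m$ is {\sc wide} if there are a Borel set $A$ with $\nu(A)>0$ and a nonempty compact set $\LL$ of affine functions on $\R^m$ such that, with $\psi(s):=\max_{\ell\in\LL}\ell(s)$,
\begin{equation}\label{w}
\nu\{s\in A\mid\psi(s)-\ell(s)\le\tau\}\le\tau\quad\text{for every }\ell\in\LL\text{ and }\tau\ge0.
\end{equation}
Otherwise $\nu$ is {\sc narrow}.
\end{dfn}

One may think of $\LL$ as a set of actions whose payoffs are affine in the shock. Then \eqref{w} says that, on $A$, no action is $\tau$-optimal with probability greater than $\tau$. A bound $N\tau$ on the right-hand side gives the same notion, because $\LL$ can be replaced by $N\LL$. The set $A$ can be replaced by any Borel subset of positive measure.

\begin{thm}[\bf identification of narrow laws]\label{class}
Let $\nu$ be a law on $\R^m$.

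{\bf(i)} If $\nu$ is concentrated on a Borel set of $\sigma$-finite one-dimensional Hausdorff measure $\mathcal H^1$, then $\nu$ is narrow. In particular, all laws on $\R$ and all discrete laws are narrow.

{\bf(ii)} If there are $N>0$ and a Borel set $A$ with $\nu(A)>0$ such that $\nu(A\cap B(a,r))\le Nr^2$ for all balls, then $\nu$ is wide. In particular, for $m\ge2$ every law that is not singular with respect to Lebesgue measure is wide.

{\bf(iii)} A law on $\R^2$ is narrow if and only if it is singular.
\end{thm}
\begin{proof}
In (ii) we may take $A$ compact. Let $\LL$ consist of the functions $\ell_a(s):=N(2\la a,s\ra-|a|^2)$ with $a\in A$. On $A$ we have $\psi(s)-\ell_a(s)=N|s-a|^2$, which gives \eqref{w}. A law that is not singular has a bounded density on some set $A$ of positive measure. Then $\nu(A\cap B(a,r))\le\min\{1,Cr^m\}\le Nr^2$ for a suitable $N$ if $m\ge2$.

For the other assertions suppose that \eqref{w} holds. Choose a Borel mapping $s\mapsto\ell_s\in\LL$ with $\ell_s(s)=\psi(s)$, and let $b(s)$ be the gradient of $\ell_s$. Then
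$$
\la b(s)-b(a),s-a\ra=[\psi(s)-\ell_a(s)]+[\psi(a)-\ell_s(a)],
$$
and both brackets are nonnegative. Hence $b$ is monotone, and
\begin{equation}\label{mon}
\nu\{s\in A\mid\la b(s)-b(a),s-a\ra\le\tau\}\le\tau\quad\text{for all }a\in A,\ \tau\ge0.
\end{equation}
By Lusin's theorem we may assume that $A$ is compact and $b|_A$ is continuous.

In case (i) we may also assume that $\mathcal H^1(A)<\infty$. Given $\ve>0$, cover $A$ by countably many closed sets $A_i\subset A$ such that $\sum_i\mathrm{diam}\,A_i\le\mathcal H^1(A)+1$ and $\mathrm{diam}\,b(A_i)\le\ve$. By \eqref{mon} we have $\nu(A_i)\le\ve\,\mathrm{diam}\,A_i$. Summing and letting $\ve\downarrow0$ yields the contradiction $\nu(A)=0$.

It remains to reach a contradiction when $m=2$ and $A$ is Lebesgue null. We use Minty's change of variables $s\mapsto s+b(s)$; see \cite{mi62}. By monotonicity it maps $A$ bijectively onto a compact set $U$ and has a $1$-Lipschitz inverse. Extend the inverse to a Lipschitzian mapping $F\colon\R^2\to\R^2$, let $\lambda$ be the image of $\nu|_A$ on $U$, and put
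$$
Q_u(h):=\big\la F(u+h)-F(u),\,h-\big(F(u+h)-F(u)\big)\big\ra\le|h|^2/4.
$$
If $u$ and $u+h$ belong to $U$, then $Q_u(h)$ is the inner product in \eqref{mon} at the corresponding points of $A$. So it is nonnegative, and
\begin{equation}\label{minty}
\lambda\{u+h\mid Q_u(h)\le\tau\}\le\tau\quad\text{for all }u\in U,\ \tau\ge0.
\end{equation}
In particular $\lambda(B(u,r))\le r^2/4$ for $u\in U$, and thus $\lambda$ has a density $\rho$. Since $F(U)=A$ is null, the area formula gives $\det\nabla F=0$ a.e.\ on $U$.

Choose a Lebesgue point $u\in U$ of $\rho$ such that $\rho(u)>0$ and the derivative $F':=\nabla F(u)$ exists and is singular. Then $Q_u(h)=q(h)+o(|h|^2)$, where $q(h):=\la F'h,h-F'h\ra$. The quadratic form $q$ is nonnegative, because $u$ is a density point of $U$, and it vanishes on the kernel of $F'$. In suitable orthonormal coordinates we therefore have $q(h)=ch_1^2$ with $0\le c\le1/4$. Fix $\delta>0$. For small $r$ we get $Q_u\le\delta^2r^2$ on the rectangle $\{|h_1|\le\delta r,\ |h_2|\le r\}$, so \eqref{minty} gives
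$$
\big(4\delta\rho(u)+o(1)\big)r^2\le\delta^2r^2\quad\text{as }r\downarrow0.
$$
Thus $4\rho(u)\le\delta$ for every $\delta>0$, which is the desired contradiction.
\end{proof}

\subsection{From the Expectation to Its Integrand}

Consider the following property of a law $\nu$ on $\R^m$.

\begin{description}
\item[$\mathbf{(P)}$] Whenever $V\colon H\times\R^m\to\R$ is bounded and semiconcave and $\int V(\cdot,s)d\nu(s)$ has a proximal subgradient at $\ox$, the function $V(\cdot,s)$ is Fr\'echet differentiable at $\ox$ for $\nu$-a.e.\ $s$.
\end{description}

\begin{thm}[\bf differentiability in almost every scenario]\label{key}
Every narrow law has property $\mathrm{(P)}$.
\end{thm}
\begin{proof}
Take $V$ and $\ox$ as in (P), and choose $M$ such that $g(x,s):=\frac M2(\|x\|^2+|s|^2)-V(x,s)$ is convex. Put $\psi(s):=g(\ox,s)$ and
$$
\Delta(h,s):=g(\ox+h,s)+g(\ox-h,s)-2\psi(s)\ge0.
$$
Adding the inequalities \eqref{prox} for $h$ and $-h$, we find $C>0$ with
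\begin{equation}\label{sec}
\int\Delta(h,s)d\nu(s)\le C\|h\|^2\quad\text{for every }h\in H.
\end{equation}
For each $h$ it follows that $\lim_{\theta\downarrow0}\Delta(\theta h,s)/\theta=0$ a.e. Letting $h$ run through a countable dense set shows that the partial subdifferential $\partial_xg(\ox,s)$ is a singleton for a.e.\ $s$.

Call $s_0$ {\em exceptional} if $\partial_xg(\ox,s_0)$ is a singleton $\{a\}$ but $g(\cdot,s_0)$ is not Fr\'echet differentiable at $\ox$. We must show that the exceptional points form a null set. Fix one of them. Proposition~\ref{conv} provides $\ve>0$, $x_n\to\ox$, and $a_n\in\partial_xg(x_n,s_0)$ such that $a_n\to a$ weakly and $\|a_n-a\|\ge\ve$. By the Hahn--Banach theorem there are $b_n\in\R^m$ with $(a_n,b_n)\in\partial g(x_n,s_0)$, that is,
\begin{equation}\label{sub}
g(x,s)\ge g(x_n,s_0)+\la a_n,x-x_n\ra+\la b_n,s-s_0\ra\quad\text{for all }(x,s).
\end{equation}
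These subgradients are bounded, so we may assume that $b_n\to b$. Setting $x=\ox$ in \eqref{sub} shows that $\ell(s):=\psi(s_0)+\la b,s-s_0\ra$ is a minorant of $\psi$.

The unit vectors $e_n:=(a_n-a)/\|a_n-a\|$ tend weakly to zero, and $\liminf_n\la a_n,e_n\ra\ge\ve$. For every $\theta>0$ and every $s$ we obtain
$$
\liminf_n g(\ox+\theta e_n,s)\ge\ell(s)+\ve\theta,\qquad
\liminf_n g(\ox-\theta e_n,s)\ge\psi(s),
$$
the first inequality from \eqref{sub} and the second from weak lower semicontinuity. Given $\tau>0$, take $\theta:=2\tau/\ve$. Then $\liminf_n\Delta(\theta e_n,s)\ge\tau$ wherever $\psi(s)-\ell(s)\le\tau$. Fatou's lemma and \eqref{sec} now give
\begin{equation}\label{cap}
\nu\{\psi-\ell\le\tau\}\le4C\ve^{-2}\tau\quad\text{for every }\tau>0.
\end{equation}

For $N=1,2,\dots$ let $\LL_N$ be the set of affine minorants $\ell$ of $\psi$ such that $|\ell(0)|+|\nabla\ell|\le N$ and $\nu\{\psi-\ell<\tau\}\le N\tau$ for all $\tau>0$. This set is closed by Fatou's lemma, and hence compact. Let $A_N$ be the closed set of points at which some member of $\LL_N$ equals $\psi$. If $\nu(A_N)>0$, then $A_N$ and $N\LL_N$ satisfy \eqref{w}, contrary to narrowness. By \eqref{cap} every exceptional point lies in some $A_N$, and the proof is complete.
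\end{proof}

The converse of Theorem~\ref{key} is also true and is a part of Theorem~\ref{main}.

\section{Stochastic Dynamic Programming}

The four subsections below contain the model, the results for narrow shocks, the counterexample for wide shocks, and the resulting characterization.

\subsection{Description of the Model}

Let $\xi_1,\xi_2,\dots$ be independent random vectors on a complete probability space $(\Omega,\Sigma,\mu)$, where $\xi_t$ has the law $\nu_t$ on $\R^{m_t}$. The history $\xi^t:=(\xi_1,\dots,\xi_t)$ takes values in $Z_t:=\R^{m_1}\times\dots\times\R^{m_t}$, and we put $Z_0:=\{0\}$ and $\xi^0:=0$. Let $\Sigma_t$ be generated by $\xi^t$ and the null sets, and write $\E_t:=\E[\,\cdot\mid\Sigma_t]$. A {\em program} from $x\in H$ is a sequence $f=(f_t)_{t\ge0}$ of $H$-valued random variables such that $f_0=x$ and $f_{t+1}$ is $\Sigma_t$-measurable. It is {\em optimal} if it minimizes
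\begin{equation}\label{SDP}
J(f):=\sum_{t\ge0}\E\,\ph_t(f_t,f_{t+1},\xi^t)
\end{equation}
among all programs from $x$. This is the problem of \cite{ms19} without feasibility constraints. Costs may depend on the entire history, so the process of costs need not be stationary or Markov.

\begin{assmp}\label{smooth}
Each $\ph_t\colon H\times H\times Z_t\to[0,\infty)$ is Fr\'echet differentiable with an $L_t$-Lipschitz gradient, and
$$
\sum_{t\ge0}(L_t+\alpha_t)<\infty,\quad\text{where }\alpha_t:=\sup_{x\in H,\,\sigma\in Z_t}\ \inf_{y\in H}\ph_t(x,y,\sigma).
$$
\end{assmp}

\begin{assmp}\label{twist}
For each $t$ there is $\kappa_t>0$ such that
$$
\|\nabla_x\ph_t(x,y,\sigma)-\nabla_x\ph_t(x,y',\sigma)\|\ge\kappa_t\|y-y'\|\quad\text{for all }x,y,y',\sigma.
$$
\end{assmp}

\noindent
We speak of a {\em smooth model} if Assumption~\ref{smooth} holds, and of a {\em twist model} if both assumptions hold. Some link between consecutive states is needed for generic existence, since a cost that does not depend on $x$ may simply fail to attain its infimum. The basic example of a twist model is
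\begin{equation}\label{mech}
\ph_t(x,y,\sigma)=\beta^t\Big(\tfrac12\|y-Sx\|^2+W_t(y,\sigma)\Big),
\end{equation}
where $0<\beta<1$, $S$ is an invertible bounded linear operator, and the functions $W_t\ge0$ are uniformly bounded and have uniformly Lipschitzian gradients.

For a $\Sigma_t$-measurable $f\colon\Omega\to H$, define the {\em value function} by
$$
v_t(f):=\inf\sum_{u\ge t}\E\,\ph_u(f_u,f_{u+1},\xi^u),
$$
where $f_t=f$ and each $f_{u+1}$ is $\Sigma_u$-measurable. Differentiability of $v_t$ at $f$ {\em in $L^p$} means differentiability at $h=0$ of the function $h\mapsto v_t(f+h)$ on $L^p(\Sigma_t,\mu;H)$.

\begin{prop}[\bf Bellman equation]\label{bell}
For a smooth model there are bounded semiconcave functions $V_t\colon H\times Z_t\to[0,\infty)$ such that, with $\bar V_{t+1}(y,\sigma):=\int V_{t+1}(y,\sigma,s)d\nu_{t+1}(s)$,
\begin{equation}\label{BE}
V_t(x,\sigma)=\inf_{y\in H}\big\{\ph_t(x,y,\sigma)+\bar V_{t+1}(y,\sigma)\big\}
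\end{equation}
and $v_t(f)=\E V_t(f,\xi^t)$. Put $r_t(x,y,\sigma):=\ph_t(x,y,\sigma)+\bar V_{t+1}(y,\sigma)-V_t(x,\sigma)\ge0$. Then every program from $x$ satisfies
\begin{equation}\label{gap}
J(f)=V_0(x)+\sum_{t\ge0}\E\,r_t(f_t,f_{t+1},\xi^t),
\end{equation}
and it is optimal if and only if all the terms of the last sum vanish.
\end{prop}
\begin{proof}
Define $V_t^T$ for $t\le T$ by the recursion \eqref{BE}, starting from $V_T^T:=0$. Backward induction shows that $V_t^T$ is semiconcave with the constant $\sum_{u\ge t}L_u$, that $0\le V_t^T\le\sum_{u\ge t}\alpha_u$, and that $0\le V_t^{T+1}-V_t^T\le\alpha_T$. The uniform limits $V_t$ as $T\to\infty$ have the first two properties and satisfy \eqref{BE}.

Independence gives $\E\bar V_{u+1}(f_{u+1},\xi^u)=\E V_{u+1}(f_{u+1},\xi^{u+1})$. Since $V_u\to0$ uniformly, telescoping yields
$$
\sum_{u\ge t}\E\,\ph_u(f_u,f_{u+1},\xi^u)=\E V_t(f_t,\xi^t)+\sum_{u\ge t}\E\,r_u(f_u,f_{u+1},\xi^u).
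$$
The functions $r_u$ are continuous. Given $\ve\in(0,1)$, we can therefore take $f_{u+1}$ to be the first term of a fixed dense sequence in $H$ for which $r_u<\ve2^{-u}$. This makes the last sum at most $2\ve$ and proves the remaining assertions.
\end{proof}

We have not required the states to belong to $L^p$, and in the relevant cases this makes no difference. Optimal programs and the nearly optimal ones just constructed satisfy $r_t\le1$, and hence $\ph_t\le1+\sup V_t$. For the costs \eqref{mech} it follows that every $f_t$ is essentially bounded. In a general twist model, the inequality $\|\nabla\ph_t\|^2\le2L_t\ph_t$ and Assumption~\ref{twist} give $\|f_{t+1}\|\le C_t(1+\|f_t\|+|\xi^t|)$. So these programs lie in $L^p$ whenever the shocks do.

Let $D_t$ be the set of pairs $(x,\sigma)$ such that $V_t(\cdot,\sigma)$ is Fr\'echet differentiable at $x$. It is a Borel set by the second-difference criterion in Proposition~\ref{conv}(i).

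\begin{prop}[\bf differentiability in $L^p$]\label{Lp}
Consider a smooth model, $1<p\le\infty$, and a $\Sigma_t$-measurable $f$. If $(f,\xi^t)\in D_t$ a.s., then $v_t$ is strictly differentiable at $f$ in $L^p$ with the derivative $\nabla_xV_t(f,\xi^t)$. Conversely, if $v_t$ is Fr\'echet differentiable at $f$ in $L^p$, then $(f,\xi^t)\in D_t$ a.s.
\end{prop}
\begin{proof}
Suppose that $(f,\xi^t)\in D_t$ a.s. The mapping $a:=\nabla_xV_t(f,\xi^t)$ is bounded and $\Sigma_t$-measurable. If $h_n,h_n'\to0$ in $L^p$, then
$$
\big|V_t(f+h_n,\xi^t)-V_t(f+h_n',\xi^t)-\la a,h_n-h_n'\ra\big|=\rho_n\|h_n-h_n'\|,
$$
where $\rho_n:=0$ on $\{h_n=h_n'\}$. The variables $\rho_n$ are uniformly bounded, and they tend to zero in probability by the strict differentiability in Proposition~\ref{conv}(i). Thus $\|\rho_n\|_q\to0$ for the conjugate index $q<\infty$, and H\"older's inequality proves the first assertion.

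For the converse let $V_t$ be $M$-semiconcave, and put
$$
g_\omega:=\tfrac M2\|\cdot\|^2-V_t(\cdot,\xi^t(\omega)),\qquad
R_\theta(\omega):=\theta^{-1}\sup_{\|h\|\le\theta}\Delta g_\omega(f(\omega);h).
$$
Selecting almost maximizing vectors $h$ from a countable dense set, we get
$$
\E R_\theta\le M\theta+\theta^{-1}\sup_{\|h\|_\infty\le\theta}\big\{2v_t(f)-v_t(f+h)-v_t(f-h)\big\}\to0
$$
as $\theta\downarrow0$. Since $R_\theta\ge0$ is monotone in $\theta$, it tends to zero a.s., and Proposition~\ref{conv}(i) applies.
\end{proof}

\subsection{Smoothness and Existence under Narrow Shocks}

The next observation moves differentiability one period forward. Narrowness enters the two theorems of this subsection only through it.

\begin{prop}[\bf propagation of differentiability]\label{prop}
In a smooth model let $\nu_{t+1}$ have property $\mathrm{(P)}$. If $f$ and $f'$ are $\Sigma_t$-measurable and $r_t(f,f',\xi^t)=0$ a.s., then $(f',\xi^{t+1})\in D_{t+1}$ a.s.
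\end{prop}
\begin{proof}
If $r_t(x,y,\sigma)=0$, then $\bar V_{t+1}(\cdot,\sigma)$ has a proximal subgradient at $y$ by Proposition~\ref{marg}(i). Applying (P) to $V_{t+1}(\cdot,\sigma,\cdot)$ gives $(y,\sigma,s)\in D_{t+1}$ for $\nu_{t+1}$-a.e.\ $s$. Since $D_{t+1}$ is Borel and $\xi_{t+1}$ is independent of $(f,f',\xi^t)$, Fubini's theorem finishes the proof.
\end{proof}

\begin{thm}[\bf strict differentiability along optimal programs]\label{thmA}
Let $\bar f$ be an optimal program in a smooth model, let $t\ge1$, and let $\nu_t$ be narrow. Then for every $1<p\le\infty$ the value function $v_t$ is strictly differentiable at $\bar f_t$ in $L^p$, and
\begin{equation}\label{env2}
\nabla v_t(\bar f_t)=\nabla_x\ph_t(\bar f_t,\bar f_{t+1},\xi^t)\quad\text{a.s.}
\end{equation}
\end{thm}
\begin{proof}
Both $r_{t-1}$ and $r_t$ vanish a.s.\ along $\bar f$. Theorem~\ref{key} and Proposition~\ref{prop} give $(\bar f_t,\xi^t)\in D_t$ a.s. Proposition~\ref{marg}(ii), applied to constant sequences, identifies $\nabla_xV_t(\bar f_t,\xi^t)$ with the right-hand side of \eqref{env2}. It remains to use Proposition~\ref{Lp}.
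\end{proof}

The second theorem shows that differentiability at one deterministic point determines the decisions at all dates and in almost all scenarios.

\begin{thm}[\bf generic existence and uniqueness]\label{thmB}
Consider a twist model in which every $\nu_t$ is narrow. Let $x$ belong to the dense $G_\delta$ subset of $H$ on which $V_0$ is Fr\'echet differentiable. Then there is a unique optimal program $\bar f$ from $x$. Moreover, if $f^n$ are programs from $x$ with $J(f^n)\to V_0(x)$, then $f_t^n\to\bar f_t$ in probability for every $t$.
\end{thm}
\begin{proof}
The set in question is a dense $G_\delta$ by Proposition~\ref{conv}(iii). For $(x',\sigma)\in D_t$, Proposition~\ref{marg}(iii) gives a unique zero $\gamma_t(x',\sigma)$ of $r_t(x',\cdot,\sigma)$. It is the limit as $n\to\infty$ of the first term $y$ of a fixed dense sequence with $r_t(x',y,\sigma)<1/n$. Hence $\gamma_t$ is a Borel mapping on $D_t$.

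Put $\bar f_0:=x$. If $(\bar f_t,\xi^t)\in D_t$ a.s., define $\bar f_{t+1}:=\gamma_t(\bar f_t,\xi^t)$. By Theorem~\ref{key} and Proposition~\ref{prop} we have $(\bar f_{t+1},\xi^{t+1})\in D_{t+1}$ a.s., so the construction continues. The resulting program is optimal by \eqref{gap}.

If $J(f^n)\to V_0(x)$, then \eqref{gap} shows that every subsequence has a further subsequence along which $r_t(f_t^n,f_{t+1}^n,\xi^t)\to0$ a.s.\ for all $t$. Along the latter, Proposition~\ref{marg}(iii) and induction on $t$ give $f_t^n\to\bar f_t$ a.s. This proves convergence in probability, and uniqueness follows.
\end{proof}

\subsection{Nonexistence under Wide Shocks}

We now show that every wide law destroys existence in a model of the form \eqref{mech}. By convention $\xi_{-1}=\xi_0=0$.

\begin{thm}[\bf a twist model without optimal programs]\label{thmC}
Let the shocks have a common wide law $\nu$ on $\R^m$, and let $0<\beta<1$. There are a unitary operator $S$ on $H$ and a bounded $C^\infty$ function $W\colon H\times\R^m\times\R^m\to[0,\infty)$, with bounded derivatives of every order, such that the problem
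$$
\text{minimize }\ \sum_{t\ge0}\beta^t\,\E\Big[\tfrac12\|f_{t+1}-Sf_t\|^2+W(f_{t+1},\xi_{t-1},\xi_t)\Big]
$$
has no optimal program from any initial state.
\end{thm}
\begin{proof}
{\em Step 1: construction.} Take $A$, $\LL$, and $\psi$ as in Definition~\ref{wide}, with $A$ compact. Choose a sequence $(\ell_j,\ell_j')_{j\ge1}$ every tail of which is dense in $\LL\times\LL$, and put $\delta_j:=\psi-\ell_j\ge0$ and $\delta_j':=\psi-\ell_j'\ge0$. Fix $\eta>0$ such that
\begin{equation}\label{eta}
4\eta^{-2}+2\eta^{-1}<\nu(A)^2.
\end{equation}
Let $\zeta$ be a compactly supported $C^\infty$ function on $\R^{2m}$ equal to $1$ on $A\times A$, and set
$$
\lambda_j(s,s'):=\eta\,\zeta(s,s')\big(\ell_j(s)+\ell_j'(s')\big).
$$
These functions and their derivatives of each order are bounded uniformly in $j$. Let $\Lambda:=\sup_j\|\lambda_j\|_\infty$ and $K:=2\Lambda+5$.

Let $H_0$ be a Hilbert space with an orthonormal basis $(e_j)_{j\ge1}$. Take a $C^\infty$ function $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. For $y\in H_0$ define
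\begin{align*}
w_j(y,s,s')&:=\tfrac{11}2\|y-e_j\|^2+\Lambda-\lambda_j(s,s'),\\
w(y,s,s')&:=K+\sum_{j\ge1}\chi\big(\|y-e_j\|^2\big)\big(w_j(y,s,s')-K\big).
\end{align*}
The balls $B_j:=B(e_j,1/2)$ are at distance $\sqrt2-1$ from each other. Hence $w$ is $C^\infty$ with bounded derivatives of every order. We have $0\le w_j\le w\le K$ on $B_j$, $w=w_j$ on $B(e_j,1/4)$, and $w=K$ outside $\bigcup_jB_j$.

Identify $H$ with the space of square summable sequences $x=(x[k])_{k\in\mathbb Z}$ in $H_0$, and put
$$
(Sx)[k]:=x[k+1],\qquad W(y,s,s'):=w(y[0],s,s').
$$

{\em Step 2: a one-period problem.} Fix $(s,s')$ and $z\in H_0$ with $\|z\|\le2$. The function $\frac12\|\cdot-z\|^2+w_j(\cdot,s,s')$ has the unique minimizer $y_j:=z+\frac{11}{12}(e_j-z)$, which lies in $B(e_j,1/4)$. Its minimum is
$$
\tfrac{11}{24}\|z-e_j\|^2+\Lambda-\lambda_j(s,s')<K.
$$
Consequently, any minimizer of $\frac12\|\cdot-z\|^2+w(\cdot,s,s')$ equals $y_j$ for an index $j$ that maximizes $\frac{11}{12}\la z,e_j\ra+\lambda_j(s,s')$. For $s,s'\in A$ the upper limit of this expression as $j\to\infty$ is $\eta(\psi(s)+\psi(s'))$. So a maximizing index satisfies
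\begin{equation}\label{hole}
\eta\big(\delta_j(s)+\delta_j'(s')\big)\le|\la z,e_j\ra|\quad\text{if }s,s'\in A.
\end{equation}

{\em Step 3: reduction to a finite horizon.} Suppose that $\bar f$ is an optimal program from some $x\in H$. Its cost is finite. Choose $T\ge2$ with $\|x[T+1]\|\le1$, and put $z_t:=\bar f_t[T+1-t]$. The terms of $J(\bar f)$ that contain these components are $\frac12\beta^t\E\|z_{t+1}-z_t\|^2$ for $t\ge0$, and $\beta^T\E\,w(z_{T+1},\xi_{T-1},\xi_T)$. They contain no other components of $\bar f$, and the terms with $t>T$ can be made zero. Thus $(z_1,\dots,z_{T+1})$ minimizes
\begin{equation}\label{JT}
\sum_{t=0}^T\tfrac12\beta^t\,\E\|z_{t+1}-z_t\|^2+\beta^T\E\,w(z_{T+1},\xi_{T-1},\xi_T)
\end{equation}
over all $H_0$-valued processes with $z_{t+1}$ being $\Sigma_t$-measurable and $z_0=x[T+1]$. The metric projection onto $B(0,2)$ is nonexpansive, fixes $z_0$, and does not change the value of $w$. After applying it, we have a minimizer of \eqref{JT} with $\|z_t\|\le2$ for all $t$.

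{\em Step 4: structure of the minimizer.} Write $d_t:=z_{t+1}-z_t$. The variable $z_{T+1}$ can be replaced on any $\Sigma_T$-event by a member of a countable dense set. Hence it a.s.\ solves the problem of Step~2 with the data $(z_T,\xi_{T-1},\xi_T)$. There is therefore a $\Sigma_T$-measurable index $\mathbf j$, determined by $z_{T+1}\in B_{\mathbf j}$, such that $d_T=\frac{11}{12}(e_{\mathbf j}-z_T)$. Varying $z_t$ in bounded $\Sigma_{t-1}$-measurable directions gives the Euler equations
$$
d_{t-1}=\beta\,\E_{t-1}d_t,\qquad1\le t\le T.
$$
We claim that $d_t=k_t(\E_te_{\mathbf j}-z_t)$ for $0\le t\le T$, with constants $k_t\in(0,1)$. This is true for $t=T$. If it is true for some $t\ge1$, then
$$
d_{t-1}=\beta k_t\big(\E_{t-1}e_{\mathbf j}-z_{t-1}-d_{t-1}\big),
$$
so it is true for $t-1$ with $k_{t-1}:=\beta k_t/(1+\beta k_t)$.

Thus $z_{t+1}=(1-k_t)z_t+k_t\E_te_{\mathbf j}$, and $z_T$ is a convex combination of $z_0$ and $\E_0e_{\mathbf j},\dots,\E_{T-1}e_{\mathbf j}$ with constant coefficients. The coordinates of $\E_te_{\mathbf j}$ are the conditional probabilities of the events $\{\mathbf j=j\}$. With $c_j:=|\la z_0,e_j\ra|$ we conclude that
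\begin{equation}\label{l1}
|\la z_T,e_j\ra|\le c_j+\pi_j,\qquad\sum_jc_j^2\le1,\qquad\sum_j\pi_j\le1\quad\text{a.s.},
\end{equation}
where the random variables $\pi_j\ge0$ are $\Sigma_{T-1}$-measurable.

{\em Step 5: the contradiction.} By \eqref{hole} and \eqref{l1}, the event $\Omega_0:=\{\xi_{T-1}\in A,\ \xi_T\in A\}$ is covered up to a null set by the events
\begin{align*}
\Omega_j&:=\Omega_0\cap\big\{\delta_j(\xi_{T-1})\le2c_j/\eta,\ \delta_j'(\xi_T)\le2c_j/\eta\big\},\\
\Omega_j'&:=\big\{\xi_T\in A,\ \delta_j'(\xi_T)\le2\pi_j/\eta\big\},\qquad j\ge1.
\end{align*}
Independence and \eqref{w} give $\mu(\Omega_j)\le4c_j^2/\eta^2$. Conditioning on $\Sigma_{T-1}$ and using \eqref{w} again gives $\mu(\Omega_j')\le2\E\pi_j/\eta$. Summing over $j$, we arrive at
$$
\nu(A)^2=\mu(\Omega_0)\le4\eta^{-2}+2\eta^{-1},
$$
which contradicts \eqref{eta}.
\end{proof}

The infinite horizon serves only to reach all initial states. Steps 3--5 with $T=2$ show that the three-period problem \eqref{JT} already has no solution for any $z_0$ in the unit ball.

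\subsection{Characterization of the Admissible Shocks}

We can now answer the question posed in Section~1.

\begin{thm}[\bf necessary and sufficient condition on the shocks]\label{main}
Let the shocks have a common law $\nu$ on $\R^m$, and let $1<p\le\infty$. The following assertions are equivalent:

{\bf(i)} $\nu$ is narrow.

{\bf(ii)} $\nu$ has property $\mathrm{(P)}$.

{\bf(iii)} For every smooth model, every optimal program $\bar f$, and every $t\ge1$, the function $v_t$ is strictly differentiable at $\bar f_t$ in $L^p$ and \eqref{env2} holds.

{\bf(iv)} Every twist model has a unique optimal program from each point of a dense $G_\delta$ subset of $H$.

{\bf(v)} Every twist model has an optimal program from at least one point.
\end{thm}
\begin{proof}
Theorem~\ref{key} gives (i)$\Rightarrow$(ii). The proofs of Theorems~\ref{thmA} and \ref{thmB} use only property (P), so (ii) implies (iii) and (iv). Clearly (iv)$\Rightarrow$(v), and Theorem~\ref{thmC} gives (v)$\Rightarrow$(i).

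To verify (iii)$\Rightarrow$(ii), take $V$ and $\ox$ as in (P). We may assume that $V\ge0$. Let $V$ be $M$-semiconcave, and let $\bar V:=\int V(\cdot,s)d\nu(s)$ satisfy \eqref{prox} with $a$ and $C$. The function $G:=\frac{M+1}2\|\cdot\|^2-V$ on $H\times\R^m$ is continuous and strongly convex. Hence its Fenchel conjugate $G^*$ is finite and has a Lipschitzian gradient; see \cite{bc17}. Take a linear isometry $I$ of $H$ onto $H\times\R^m$, write $u:=(x,s)$, and put
$$
\ph_0(x,y):=C\|y-x\|^2,\qquad
\ph_1(x,y,s):=\tfrac{M+1}2\|u\|^2-\la u,Iy\ra+G^*(Iy),
$$
and $\ph_t:=0$ for $t\ge2$. By Fenchel's inequality $\ph_1(x,y,s)\ge V(x,s)$, with equality exactly when $Iy\in\partial G(x,s)$. So this is a smooth model with $V_1=V$.

Start from $\bar f_0:=\ox+a/(2C)$. By \eqref{prox} the point $\bar f_1:=\ox$ minimizes $\ph_0(\bar f_0,\cdot)+\bar V$. Let $I\bar f_2$ be the element of least norm in $\partial G(\ox,\xi_1)$. It is $\Sigma_1$-measurable, being the pointwise limit of the Yosida approximations. Together with $\bar f_t:=0$ for $t\ge3$, this defines an optimal program. By (iii) and Proposition~\ref{Lp} we have $(\ox,\xi_1)\in D_1$ a.s., which is the conclusion of (P).
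\end{proof}

\begin{cor}[\bf one random factor versus two]
Assertions {\rm(iii)--(v)} of Theorem~{\rm\ref{main}} hold for every law on $\R$. For a law on $\R^2$ they hold if and only if it is singular. For a Gaussian law on $\R^m$ they hold if and only if its covariance matrix has rank at most one.
\end{cor}
\begin{proof}
Apply Theorem~\ref{class}. A Gaussian law of rank at most one is concentrated on a line. One of larger rank has a planar projection with a bounded density, and so it satisfies $\nu(B(a,r))\le Nr^2$.
\end{proof}

\section{Concluding Remarks}

We close with comments on the hypotheses and with questions that remain open.\vspace*{0.05in}

$\bullet$ Narrowness is not a property of the filtration. An atomless scalar shock and a planar Gaussian shock are measurably isomorphic. By Theorem~\ref{thmC}, the smooth dependence of the costs on the shocks in Theorem~\ref{thmB} therefore cannot be weakened to measurable dependence. The obstruction also disappears under discretization. If the law in Theorem~\ref{thmC} is replaced by any finitely supported one and the costs are kept, then Theorem~\ref{thmB} gives a unique optimal program from a generic initial state.\vspace*{0.05in}

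$\bullet$ For $m\ge3$ there are wide laws of dimension less than two. Let $\varkappa$ be a self-similar Cantor measure on $[0,1]$ of dimension $1/(m-1)$, so that intervals of length $r$ have mass at most $Cr^{1/(m-1)}$. Take a convex function $\psi_0$ with $\psi_0''=\varkappa$, and let $\ell$ be its tangent at $a$. If the interval between $a$ and $s$ has mass $\rho$, then at least half of this mass lies at distance at least $(\rho/2C)^{m-1}$ from $s$, and so $\psi_0(s)-\ell(s)\ge c\rho^m$. Hence $\varkappa\{\psi_0-\ell\le\tau\}\le C'\tau^{1/m}$. The tangent planes of $\sum_i\psi_0(s_i)$ now show that the product $\varkappa^{\otimes m}$, whose dimension is $m/(m-1)$, is wide. We do not know whether every law concentrated on a set of smaller Hausdorff dimension is narrow. For $m=2$ this follows from Theorem~\ref{class}(iii).\vspace*{0.05in}

$\bullet$ The cost in Theorem~\ref{thmC} depends on two consecutive shocks, and both are used in Step~5. It would be interesting to know whether the current shock alone suffices. We have also left open the corresponding characterization for general Banach state spaces, for costs with only H\"older continuous gradients, and for the binding feasibility constraints allowed in \cite{ms19}.

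\end{document}
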